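# What heredity saves: the exact exponent of parallel search for non-linear interactions in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Methods for selecting interactions among $p$ predictors use heredity to avoid examining all pairs or triples. We determine how much work this saves. The predictors are independent, a fixed number of them are relevant, $\log p=o(n)$, and the effects are of order $\sqrt{(\log p)/n}$, the scale at which selection becomes possible. The regression function may have any fixed bounded shape, with interactions of any order. We define an explicit exponent $\kappa$ from the sizes of its main effects and interactions. Under an information-theoretic identifiability condition, a simple algorithm selects the correct predictors in $np^{b+o(1)}$ operations for every $b>\kappa$, without knowing the function. It also runs in a bounded number of parallel rounds, with the processor exponent arbitrarily close to $\kappa$. Conversely, for $1\le b<\kappa$, every parallel algorithm with $p^b$ processors, polynomially many shared addresses and $o(\log p/\log\log p)$ rounds fails, even if local computation is free. The lower bound holds for the regression data themselves and uses no hardness conjecture. In the corresponding Gaussian sequence model we also find the exact exponent of the number of terms that an unrestricted algorithm must examine.

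*Some key words:* Non-Linear Regression; Interactions; Heredity; Variable Selection; Computational Lower Bounds

## 1 Introduction

Much recent work concerns the regression model

$$Y_i=\sum_j f_j(X_{ij})+\sum_{j<k}f_{jk}(X_{ij},X_{ik})+\sum_{j<k<l}f_{jkl}(X_{ij},X_{ik},X_{il})+\cdots+\epsilon_i,\quad i=1,\dots,n, \tag{1}$$

when few of the $p$ predictors are relevant. There are about $p^r$ candidate terms of order $r$, so even a sparse model can be expensive to find. The usual remedy is heredity, the assumption that interactions are accompanied by lower order terms.

The VANISH method of Radchenko and James (2010) makes the entry threshold for an interaction depend on how many of its main effects are absent. It also concentrates its effort on a short list of promising terms. However, it still sweeps through all pairs when the active set changes, and its authors identify the $p^3$ candidate terms as the obstacle to a third order version. This leaves a basic question. Given the sizes of the effects in (1), how much searching is necessary?

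The statistical consequences of heredity have been studied in detail for linear interactions (Bien *et al.*, 2013; She *et al.*, 2018; Ye and Yang, 2019). Stagewise methods exploit it computationally (Kooperberg and LeBlanc, 2008; Hao and Zhang, 2014; Shah, 2016). Hashing and fast matrix multiplication can find strong interactions without it (Dubiner, 2010; Valiant, 2015; Thanei *et al.*, 2018). The closest general characterization is the integer valued leap exponent of Abbe *et al.* (2023) and Joshi *et al.* (2024), which governs statistical query algorithms. The leap records which terms are non-zero, but not their sizes. It therefore does not describe the use of main effects that are too weak to detect.

Such effects matter a great deal. Give a term *strength* $a$ if its $z$-score is $\sqrt{2a\log p}$, so that a main effect stands out on its own when $a>1$. Consider a detectable interaction whose main effects have strengths $a_1$ and $a_2$. We show that the optimal cost of a parallel search has exponent

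$$\max\{1,\ (1-a_1)_++(1-a_2)_+\}. \tag{2}$$

This is a fractional version of the count of absent main effects in VANISH. Two undetectable main effects of strength $1/2$ reduce the exponent from 2 to 1. In the other direction, there are pairwise models that obey strong heredity and have an arbitrarily large exponent. We obtain the exponent for every fixed interaction structure, with independent predictors and $\log p=o(n)$. Optimality is among parallel algorithms that use $o(\log p/\log\log p)$ rounds.

Our lower bound builds on the sensitivity method of Rossman (2008). Our exponent is modeled on the union sequences of Li *et al.* (2017). Their work, together with Rosenthal (2021), determines the bounded depth circuit complexity of finding a fixed subgraph in a random graph with independent edges, up to an additive constant in the exponent. Two further problems arise here. First, an additive constant would hide all of (2), so data dependent memory access must be counted exactly. Second, the interaction scores are all computed from the same $np$ numbers and are far from independent. An algorithm might exploit this to locate a good pair without computing its score. We rule that out with a hypercontractive inequality.

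Section 2 defines the exponent and the algorithm. Section 3 states the theorems, Section 4 gives examples, and Section 5 discusses limitations. The proofs are in the appendices.

## 2 Methodology

### 2.1 Cost Criterion

Let the $X_{ij}$ be independent and uniform on $[0,1]$, and let the errors be independent standard normal. Write $S=\{1,\dots,s\}$, and let an unknown injection $J:S\to\{1,\dots,p\}$ locate the relevant predictors. We observe

$$Y_i=\mu f(X_{iJ(1)},\dots,X_{iJ(s)})+\epsilon_i,\qquad \mu=\sqrt{2(\log p)/n}. \tag{3}$$

Throughout, $s$ and the bounded, mean zero function $f$ are fixed, while $p\to\infty$ and $\mu\to0$. This includes $p=\exp(n^{\theta})$ for every $0<\theta<1$.

Let $f=\sum_{\emptyset\ne U\subseteq S}f_U$ be the orthogonal functional ANOVA decomposition. Define

$$a_U=\|f_U\|_2^2,\qquad a(W)=\sum_{U\subseteq W}a_U,\qquad \delta(W)=|W|-a(W).$$

We call $f$ *identifiable* if

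$$\delta(S)<\delta(T)\quad\text{for all }T\subsetneq S. \tag{4}$$

This is the form taken in (3) by the usual mutual information condition for support recovery; compare Scarlett and Cevher (2017).

Suppose we hold lists of candidates for two sets $W_1,W_2\subseteq S$, and we combine all pairs that agree on $W_1\cap W_2$. The terms inside $W_1$ or inside $W_2$ have already been used to shorten the lists. Call these terms *covered*, and put $W=W_1\cup W_2$. Define

$$\Delta(W_1,W_2)=|W|-\sum_{U\text{ covered}}a_U=\delta(W_1)+\delta(W_2)-\delta(W_1\cap W_2).$$

The *cost* of the merge is

$$c(W_1,W_2)=\Delta(W_1,W_2)-\min_{T\subseteq W}\Delta(W_1\cap T,W_2\cap T)=\max_{T\subseteq W}\Big\{|W\setminus T|-\sum_{U\text{ covered},\ U\not\subseteq T}a_U\Big\}. \tag{5}$$

Informally, the expression in braces is the exponent of the number of combined candidates that are correct exactly on $T$.

For $b\ge1$, the *$b$-reachable* sets form the smallest family with the following two properties. It contains $\emptyset$ and all singletons. It contains $W_1\cup W_2$ whenever it contains $W_1$ and $W_2$ and $c(W_1,W_2)\le b$. The *search exponent* is

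$$\kappa(f)=\min\{b\ge1:\ S\text{ is }b\text{-reachable}\}. \tag{6}$$

It is a continuous, piecewise linear, non-increasing function of the strengths.

### 2.2 Fitting Algorithm

Let $\psi_l(x)=\sqrt2\cos(\pi lx)$. For a set $e$ of predictors, let $\Phi_e(X_i)$ be the vector of products $\prod_{j\in e}\psi_{l_j}(X_{ij})$ with $1\le l_j\le d$. Put $\widetilde Y_i=Y_i1\{|Y_i|\le\mu^{-1/2}\}$ and define the score

$$Z_e=\frac{1}{2n\log p}\Big\|\sum_{i=1}^n\widetilde Y_i\Phi_e(X_i)\Big\|^2 .$$

A *model* is a set of predictors. To *fit* it is to compute the scores of its non-empty subsets. Let $\widehat c(M_1,M_2)$ be the right side of (5), with each strength replaced by $\min(Z_e,k)$ rounded down to a multiple of $\eta$. The tuning parameters are the budget $b$, the largest model size $k$, the basis dimension $d$ and the mesh $\eta\in(0,1)$.

**Merge Algorithm**

0. Fit each single predictor.
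1. Repeat $k-1$ times: for all fitted $M_1,M_2$ with $|M_1\cup M_2|\le k$ and $\widehat c(M_1,M_2)\le b$, fit $M_1\cup M_2$.
2. Return the fitted model that maximizes $\sum_{e\subseteq M}Z_e-(1+\eta)|M|$.

Up to rounding, the pair $\{j,l\}$ is fitted when $(1-Z_j)_++(1-Z_l)_+\le b$. Forming candidates from overlapping smaller ones is an old device (Agrawal and Srikant, 1994). The rule (5) specifies which unions are worth forming.

### 2.3 Accelerating the Search

Step 1 should not inspect every pair of fitted models. Following Alon *et al.* (1995), color the predictors at random with $k$ colors and keep only models whose predictors have distinct colors. Run Steps 0 and 1 for $\lceil\log p\rceil$ independent colorings, and pool the results in Step 2. From now on this is part of the algorithm.

The *profile* of a model is its color set together with its table of rounded scores. There are boundedly many profiles, and $\widehat c$ depends only on the two profiles. For each admissible pair of profiles, sort both lists by the predictors that carry the shared colors, and combine the matching entries. Up to logarithmic factors, the time needed is the length of the lists plus the number of merges.

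## 3 Theory

A *parallel search* has $N\ge p$ numbered processors and runs for $R$ rounds. Initially every processor knows $\mathbf Y$ and a shared random seed, and processor $j\le p$ also holds the $j$-th column of the design.

In each round a processor may post one key and request one key, from a fixed set of $p^{O(1)}$ keys. It receives the entire state of the lowest numbered processor that posted the requested key, or a blank if there is none. It appends this to its own state. The selected set $\widehat S$ is a function of the final state of processor 1.

Keys and output may be arbitrary measurable functions of the state, so local computation and message length are free. This is a version of the concurrent read, concurrent write machine of Beame and Håstad (1989). Threshold screening, a bounded number of forward selection steps, exhaustive search and look-ups in hash tables can all be organized in this way.

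### 3.1 Upper Bound

**Theorem 1** *Suppose that (3) and (4) hold, $k\ge s$ and $b>\kappa(f)$. Fix $d$ sufficiently large and $\eta$ sufficiently small. Then, with probability tending to one, the merge algorithm returns $J(S)$ using $np^{b+o(1)}$ operations. For each $\gamma>0$, the same success guarantee is achieved by a parallel implementation with $O(1)$ rounds and at most $p^{b+\gamma}$ processors.*

### 3.2 Lower Bound

**Theorem 2** *Suppose that (3) holds, $J$ is uniformly distributed and $1\le b<\kappa(f)$. Every parallel search with $N\le p^{b+o(1)}$ and $R=o(\log p/\log\log p)$ satisfies*

$$\Pr\{\widehat S=J(S)\}\to0 .$$

*This holds even if the search is designed with knowledge of $f$.*

For identifiable $f$, the two theorems show that $\kappa(f)$ is the exact threshold exponent for these searches. Above it a bounded number of rounds suffices. Below it the probability of success tends to zero. Some limit on rounds is unavoidable when local computation is free, because one processor can collect all the data in $\lceil\log_2p\rceil$ rounds.

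Multiplying $n$ by a constant $t$, with the regression function unchanged, multiplies every strength by $t$. Hence $t\mapsto\kappa(\sqrt t f)$ is the tradeoff between sample size and work over the identifiable range.

### 3.3 Counting Scores Only

One can also ask how many terms must be examined when all other computation is free. We answer this in the Gaussian sequence analogue of (3). For every non-empty set $e$ of at most $s$ predictors there is an independent normal variable $z_e$ with unit variance. Its mean is $\sqrt{2a_U\log p}$ if $e=J(U)$, and zero otherwise. The algorithm knows the strengths and reads entries adaptively, with no limit on rounds or computation.

For a family $\mathcal F$ of non-empty subsets of $S$, let

$$\delta_{\mathcal F}(W)=|W|-\sum_{U\in\mathcal F,\,U\subseteq W}a_U,\qquad D_{\mathcal F}(U)=\min_{W\supseteq U}\delta_{\mathcal F}(W)-\min_W\delta_{\mathcal F}(W).$$

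Define $\kappa_0=\min\max_iD_{\{U_1,\dots,U_{i-1}\}}(U_i)$, where the minimum is over all orderings $U_1,U_2,\dots$ of the non-empty subsets of $S$.

**Theorem 3** *Consider the sequence model, with $J$ uniform, and suppose that (4) holds. If $b>\kappa_0$, some algorithm reads at most $p^b$ entries and recovers $J(S)$ with probability tending to one. If $b<\kappa_0$, every algorithm that reads at most $p^b$ entries has success probability tending to zero.*

## 4 Examples

For $s=2$ there is only one non-trivial merge, and (5) gives (2). Here $\kappa_0=\kappa$. The next result covers two larger classes.

**Proposition 1** *Let $f$ be identifiable.*

*(a) Suppose that $a_U$ depends only on $|U|$, and write $\delta_m$ for $\delta(W)$ when $|W|=m$. Then*

$$\kappa(f)=\max\Big\{1,\ \max_{1\le m<s}(2\delta_m-\delta_{m-1})\Big\}.$$

*(b) Suppose that every non-zero $a_U$ is at least $s$. Then $\kappa(f)$ equals the leap, the least $\ell$ such that the non-zero terms can be ordered with each introducing at most $\ell$ new predictors.*

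Thus the leap is the large sample endpoint of our tradeoff.

*A third order interaction.* Let $s=3$, with main effects of strength $\alpha$, pairwise terms of strength $\beta$, and a third order term strong enough for (4). Then

$$\kappa=\max\{1,\ 2-2\alpha,\ 3-3\alpha-2\beta\}.$$

Without lower order terms the exponent is 3. With $\alpha=1/2$ and $\beta=1/4$ it is 1, although the lower order terms together fall short of (4).

*Many weak pairwise interactions.* Suppose that all main effects have strength $\alpha<1$, all pairs have strength $\beta$, and there are no other terms. Condition (4) becomes $\beta(s-1)>2(1-\alpha)$, and

$$\kappa=\max\Big\{1,\ \max_{1\le m<s}\big[(m+1)(1-\alpha)-\beta(m-1)(m+2)/2\big]\Big\}.$$

For $\alpha=1/2$, $\beta=1/100$ and $s\ge102$ this equals $12.76$. It is unbounded as $\beta$ decreases and $s$ increases. In contrast, $\kappa_0\le2$ for every identifiable pairwise model, because one can read all main effects and pairs first. The expense in this example lies in combining the scores.

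## 5 Discussion

For the searches considered here, the computational value of heredity is determined by the strengths through (6). Lower order terms can remove whole powers of $p$ without being detectable. Their mere presence, however, gives no uniform bound on the exponent.

The results have several limits. We assume independent predictors, known noise variance and a fixed number of relevant predictors. The condition $\log p=o(n)$ is used essentially, since it prevents hashing from gaining a power of $p$. Theorem 2 does not cover arbitrary sequential algorithms, or algebraic methods such as that of Valiant (2015), which form sums over polynomially many predictors. Theorem 3 places no restriction on the algorithm, but it concerns the sequence model only.

## A Proof of Theorem 1

Let $a_U^{(d)}$ be the squared norm of the projection of $f_U$ onto the chosen basis. Computing means and variances shows that $Z_{J(U)}\to a_U^{(d)}$ in probability. Also, $a_U^{(d)}\to a_U$ as $d\to\infty$.

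**A tail bound.** For a model $M$ with $|M|\le k$, write $T=M\cap J(S)$ and $F=M\setminus T$. Let $\mathcal E$ be a family of subsets of $M$, each of which meets $F$. We claim that, on an event of probability tending to one,

$$\Pr\Big\{\sum_{e\in\mathcal E}Z_e\ge x\ \Big|\ \mathbf Y,X_{J(S)}\Big\}\le p^{-x+o(1)} \tag{7}$$

uniformly in $M$, $\mathcal E$ and $0\le x\le2k$.

Stack the vectors $\widetilde Y_i\Phi_e(X_i)$ for $e\in\mathcal E$. Conditionally, these stacked vectors are independent over $i$, have mean zero and have norm $O(\mu^{-1/2})$. Their average conditional covariance tends to the identity in probability, by orthonormality and the law of large numbers. Up to relabeling of $F$, only finitely many such covariance matrices occur.

Since $\mu^{-1/2}\sqrt{(\log p)/n}\to0$, Bernstein's inequality shows that the projection of the sum on a unit vector exceeds $\sqrt{2xn\log p}$ with probability at most $p^{-x+o(1)}$. The dimension is fixed, so an arbitrarily fine finite net of the sphere gives (7).

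**Running time.** Suppose that $M=M_1\cup M_2$ and $\widehat c(M_1,M_2)\le b$. Using $T=M\cap J(S)$ in (5), the covered scores that meet $F$ sum to at least $|F|-b$. There are $O(p^{|F|})$ pairs with a given value of $|F|$. By (7) and Markov's inequality, with probability tending to one there are at most $p^{b+o(1)}$ admissible pairs, whether fitted or not. Section 2.3 now gives the running time.

**Correctness.** With probability tending to one, some coloring gives distinct colors to $J(S)$. Take a derivation of $S$ whose merges have cost at most $\kappa(f)$ and combine proper subsets of their union. For large $d$ and small $\eta$, all their estimated costs are below $b$ with probability tending to one. Capping scores does no harm, since an expression in (5) that contains a capped score is at most $\eta$. Hence $J(S)$ is fitted.

By (7) and a union bound, the scores meeting $F$ sum to at most $(1+\eta/2)|F|$, simultaneously for all models. Therefore the criterion of $M$ in Step 2 is at most that of $T$ minus $\eta|F|/2$. By (4), for large $d$ and small $\eta$, the model $J(S)$ beats each of its proper subsets by at least $\eta/2$. It therefore beats every other model by that margin.

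**Parallel implementation.** Put $N_1=\lceil p^{b+\gamma/4}\rceil$ and $B=\lceil p^{\gamma/4}\rceil$. Any collection of at most $N_1$ tasks can be copied $B$ times each in one round. Each task posts a random one of $N_1B$ keys, and $B$ fresh processors request each key. A given task is lost through a collision with probability at most $1/B$. Losses only remove models, and the derivation of $J(S)$ depends on boundedly many tasks, so losses do not affect the conclusion.

First copy each column once for every coloring. To carry out one repetition of Step 1, copy each fitted model once for every admissible pair of profiles in which it can take the first or second place. Label the copy by the coloring, the two profiles and its predictors on the shared colors. We must pair the first and second place copies that have equal labels.

Write the index list of a second place model as a string of $O(1)$ digits in base $B$. In successive stages this model posts its label with successively longer prefixes of the string. A first place task starts with the empty prefix. At each stage it makes $B$ copies, which request the $B$ possible extensions, and only the copies that receive an answer continue. Distinct continuing tasks extend to distinct pairings. Each model has bounded multiplicity within a coloring, so there are at most $p^{b+o(1)}\le N_1$ such tasks. At full length the answer supplies the second model's columns, and the union can be fitted.

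For Step 2, each model posts its criterion, capped at $\log p$ and rounded down to a multiple of $\eta/4$. A row of processors requests these values in decreasing order. Those that receive an answer post a common key, which processor 1 requests. In total we have used $O(1)$ rounds, $p^{O(1)}$ keys and $O(N_1B^2)\le p^{b+\gamma}$ processors. ∎

## B Four Lemmas

**Lemma 1** *Let $A$ minimize $\delta$ among the $b$-reachable sets. If $W_1$ and $W_2$ are $b$-reachable, then*

$$c(W_1,W_2)\le\Delta(W_1,W_2)-\delta(A).$$

*In particular, $A\cup\{v\}$ is $b$-reachable for every $v\in S$.*

*Proof.* Call a family $\mathcal G$ of non-empty sets a complex if it is closed under taking non-empty subsets. Define

$$\Delta(\mathcal G)=\sum_{U\in\mathcal G}\big(1\{|U|=1\}-a_U\big),\qquad \mathcal G_T=\{U\in\mathcal G:U\subseteq T\}.$$

Let $\mathcal G$ consist of the sets covered by $(W_1,W_2)$, and let $T\subseteq W_1\cup W_2$ minimize $\Delta(\mathcal G_T)$. Adding non-singletons to a complex cannot increase $\Delta$. Hence $\mathcal G_T$ minimizes $\Delta$ among all subcomplexes of $\mathcal G$. For any subcomplex $\mathcal H$,

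$$\Delta(\mathcal H_T)=\Delta(\mathcal H)+\Delta(\mathcal G_T)-\Delta(\mathcal H\cup\mathcal G_T)\le\Delta(\mathcal H).$$

Apply this to the complex covered by any merge $(V_1,V_2)$ used in deriving $W_1$ or $W_2$. Intersecting $V_1$ and $V_2$ with $T$ does not increase the first term in (5) and does not decrease the minimum. Thus $c(V_1\cap T,V_2\cap T)\le c(V_1,V_2)$, and $W_1\cap T$ and $W_2\cap T$ are reachable. Their merge has cost zero, so $T$ is reachable. It follows that $\Delta(\mathcal G_T)\ge\delta(T)\ge\delta(A)$, which proves the inequality.

For $v\notin A$ we obtain $c(A,\{v\})\le1-a_{\{v\}}\le b$. ∎

We next break a parallel search into operations with at most two arguments. Number the keys $1,\dots,K$, and let $\sigma_i$ be the state of processor $i$ at the start of a round. For each key $\omega$ define the following quantities.

- $\mathrm{post}_{i\omega}$ is $\sigma_i$ if $i$ posts $\omega$, and blank otherwise.
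- $\mathrm{first}_{i\omega}$ is the first non-blank value of $\mathrm{first}_{i-1,\omega}$ and $\mathrm{post}_{i\omega}$, or blank if both are blank.
- $\mathrm{ask}_{i\omega}$ indicates whether $i$ requests $\omega$.
- $\mathrm{reply}_{i\omega}$ is $\mathrm{first}_{N\omega}$ if $\mathrm{ask}_{i\omega}=1$, and blank otherwise.
- $\mathrm{got}_{i\omega}$ is the first non-blank value of $\mathrm{got}_{i,\omega-1}$ and $\mathrm{reply}_{i\omega}$, or blank if both are blank.

Quantities with a zero index are blank, and the next state is $(\sigma_i,\mathrm{got}_{iK})$. We call all these quantities, including the states, *nodes*. There are $N_0=p^{O(1)}$ of them.

Suppose that, on some set of inputs, every state takes at most $m$ values. For each processor and round, each of $\mathrm{post}$, $\mathrm{ask}$ and $\mathrm{reply}$ is then non-constant for at most $m$ keys. Consequently,

$$\text{at most }(3m+1)RN\text{ nodes have two non-constant arguments.} \tag{8}$$

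Fix $\mathbf Y$, the seed and two versions of every column. Let $x\in\{0,1\}^p$ select the versions, so that every node is a function of $x$. A *$q$-restriction* independently leaves each bit free with probability $q$, and otherwise fixes it uniformly at random.

**Lemma 2** *Suppose that $N=p^{O(1)}$ and $R=o(\log p/\log\log p)$. For any $\gamma,C>0$ there are a constant $t$ and a number $q=p^{-\gamma-o(1)}$, not depending on the data, with the following property. With probability at least $1-p^{-C}$, a $q$-restriction makes every node computable by a decision tree of depth at most $t$.*

*Proof.* We use two facts.

(i) The switching lemma (Håstad, 1986; see O'Donnell, 2014, Section 4.4). After a $q$-restriction, a disjunction of conjunctions of at most $w$ literals requires decision tree depth at least $t$ with probability at most $(5qw)^t$.

(ii) A tree of depth $w$, with arbitrary leaf labels, has restricted depth at least $t$ with probability at most $(2qw)^t$. Indeed, the path of a uniform input meets $t$ free bits with probability at most $(qw)^t$. Given a restriction that leaves depth at least $t$, this event has probability at least $2^{-t}$.

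Let $\ell=\lceil\log^2p\rceil$, and suppose that all states at the start of a round have depth at most $\ell$. This holds initially. The event that one of the first $i$ processors posts $\omega$ is a disjunction of width $\ell$. By (i), a $1/(10\ell)$-restriction gives each such event depth at most $\ell$, with failure probability at most $2^{-\ell}$.

The first processor to post a key can now be found by binary search over $i$. Every node of the round therefore has depth at most $w=\ell(\lceil\log_2(N+1)\rceil+2)$. By (ii), a further $1/(4w)$-restriction reduces each depth to at most $\ell$, again with failure probability at most $2^{-\ell}$.

Over all rounds, a bit stays free with probability $(40\ell w)^{-R}=p^{-o(1)}$. The total failure probability is at most $2N_02^{-\ell}$. Finish with a $p^{-\gamma}$-restriction. By (ii), it fails to give depth at most $t$ with probability at most $N_0(2\ell p^{-\gamma})^t$. A sufficiently large constant $t$ completes the proof. ∎

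The next lemma is a hypercontractive inequality of the kind studied by Ahlswede and Gács (1976).

**Lemma 3** *Let $\pi_1,\pi_2$ be probability measures. Suppose that $|h_i(x,y)|\le\rho<1$ and that $h_i$ integrates to zero in each argument. Then the measure with density $\prod_{i=1}^n\{1+h_i(x_i,y_i)\}$ relative to $\pi_1^n\times\pi_2^n$ gives each rectangle $E_1\times E_2$ mass at most $\{\pi_1^n(E_1)\pi_2^n(E_2)\}^{1-\rho}$.*

*Proof.* Put $r=1/(1-\rho)$. For non-negative $u(x)$ and $v(y)$ with mean one,

$$E[uv(1+h_i)]=1+E[(u-1)(v-1)h_i]\le\exp\big\{\tfrac\rho2\|u-1\|_1^2+\tfrac\rho2\|v-1\|_1^2\big\}.$$

The inequalities of Jensen and Pinsker give $\log\|u\|_r\ge\rho E[u\log u]\ge\frac\rho2\|u-1\|_1^2$. By homogeneity, $E[uv(1+h_i)]\le\|u\|_r\|v\|_r$ for all non-negative $u$ and $v$. Apply this to one coordinate at a time, starting with the indicators of $E_1$ and $E_2$. ∎

Let $\xi_v$ denote column $J(v)$, and let $\xi^{(i)}$ be the $i$-th row of these $s$ columns. For $V\subseteq S$, let $\Lambda_V$ be the density of $(\mathbf Y,\xi_V)$ relative to independent standard normal and uniform variables.

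**Lemma 4** *Under (3), $\log\Lambda_V=\{a(V)+o_P(1)\}\log p$. If $g$ is a sum of distinct ANOVA terms of $f$, then*

$$\sum_i\log\{1+\mu\widetilde Y_ig(\xi^{(i)})\}=\{\|g\|_2^2+o_P(1)\}\log p .$$

*Proof.* The factor of $\Lambda_V$ for one observation is the integral of $\exp(\mu Yf-\mu^2f^2/2)$ over the coordinates outside $V$. Since $f$ is bounded, Taylor expansion in $\mu$ shows that its logarithm is

$$\mu YE(f\mid\xi_V)+\tfrac{\mu^2}2\big\{Y^2\operatorname{Var}(f\mid\xi_V)-E(f^2\mid\xi_V)\big\}+O\{\mu^3(1+|Y|^3)\}.$$

This has mean $\mu^2a(V)/2+O(\mu^3)$ and variance $O(\mu^2)$. Chebyshev's inequality and $n\mu^2=2\log p$ give the first claim.

For the second, $\mu\widetilde Yg=O(\mu^{1/2})$ uniformly. Its mean and its second moment both equal $\mu^2\{\|g\|_2^2+o(1)\}$. Each summand therefore has mean $\mu^2\{\|g\|_2^2+o(1)\}/2$ and variance $O(\mu^2)$, and the same argument applies. ∎

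## C Proof of Theorem 2

Choose $s$ disjoint blocks of $L=\lfloor p/s\rfloor$ predictors, and let $J(v)$ be uniform on block $v$, independently over $v$. A uniform injection is a mixture of these distributions. Our bounds are uniform in the blocks, so it suffices to treat this case.

Among the $b$-reachable sets that minimize $\delta$, let $A$ have the largest cardinality. Since $b<\kappa(f)$, we have $A\ne S$.

Generate $\xi_S$ and $\mathbf Y$ from (3), and generate an independent uniform background design. For $z\subseteq S\setminus A$, let $X(z)$ be the background with column $J(v)$ replaced by $\xi_v$ for each $v\in A\cup z$. The actual design is $X(S\setminus A)$. We run the search on every $X(z)$ with the same response and seed.

For a node $\nu$ and $W\subseteq S\setminus A$, let $E(\nu,W)$ be the event that the function $z\mapsto\nu(X(z))$, on subsets of $W$, depends on every element of $W$. This event involves $\xi$ only through $\xi_{A\cup W}$, once $\mathbf Y$ is given. If the function depends on exactly the elements of $W'\subseteq W$, then $E(\nu,W')$ occurs.

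Let $W_1,W_2\subseteq S\setminus A$ be non-empty, with union $W$. For a node $\nu$ with two arguments $\nu_1,\nu_2$, put

$$H_\nu=E(\nu_1,W_1)\cap E(\nu_2,W_2).$$

**Step 1: independent columns.** Let $Q$ be the law under which $(\mathbf Y,\xi_A)$ keeps its distribution, while the other $\xi_v$ are independent uniform columns. Write "out" for the final state of processor 1. We show that

$$\sum_\nu Q(H_\nu)\le p^{b-|W|+o(1)},\qquad Q\{E(\mathrm{out},W)\}\le p^{-|W|+o(1)}. \tag{9}$$

Condition on $\mathbf Y$, the seed, $\xi_A$ and the positions $J(v)$, $v\in A$. Draw two independent versions of each column, except that both versions of column $J(v)$ equal $\xi_v$ for $v\in A$. Let a uniform $x\in\{0,1\}^p$ select $X(\emptyset)$. Under $Q$, inserting $\xi_v$ has the same law as flipping bit $J(v)$.

Let $m(\mathbf j)$ be the number of nodes for which $H_\nu$ occurs when the positions for $W$ are $\mathbf j$. Independently declare each bit free with the probability $q$ from Lemma 2, and fix the others at their values in $x$. Then

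$$\sum_\nu Q(H_\nu)=L^{-|W|}E\sum_{\mathbf j}m(\mathbf j)=(qL)^{-|W|}E\sum_{\mathbf j\text{ free}}m(\mathbf j).$$

On the good event of Lemma 2, every state takes at most $2^t$ values. A node can contribute to the last sum only if both its arguments are non-constant. By (8) there are $O(RN)$ such nodes. For each of them, all entries of $\mathbf j$ must be among the at most $2^{t+1}$ bits in the trees of its arguments. The sum is therefore $O(RN)$. The bad event contributes at most $N_0p^{s-C}\le1$ for large $C$.

Since $\gamma$ in Lemma 2 is arbitrary, the first bound in (9) follows. The second follows from the same argument applied to a single node.

**Step 2: the true law.** Put $V_1=A\cup W_1$ and $V_2=A\cup W_2$. We show that

$$\Delta(V_1,V_2)-\delta(A)>b\quad\Longrightarrow\quad\Pr\Big(\bigcup_\nu H_\nu\Big)\to0. \tag{10}$$

Let $g$ be the sum of the $f_U$ with $U\subseteq V_1\cup V_2$ that are not covered by $(V_1,V_2)$. Each such $U$ meets both $W_1\setminus W_2$ and $W_2\setminus W_1$. Hence $g$ integrates to zero over either group of coordinates. Let $Q'$ have density $\prod_i\{1+\mu\widetilde Y_ig(\xi^{(i)})\}$ relative to $Q$.

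Condition on everything except $\xi_{W_1\setminus W_2}$ and $\xi_{W_2\setminus W_1}$. The conditioning variables have the same law under $Q$ and $Q'$, and $H_\nu$ is a rectangle in the remaining two groups. Lemma 3 applies with $\rho=\mu^{1/2}\|g\|_\infty\to0$. After averaging with Jensen's inequality, it gives $Q'(H_\nu)\le Q(H_\nu)^{1-\rho}$. By Hölder's inequality and (9),

$$Q'\Big(\bigcup_\nu H_\nu\Big)\le N_0^{\rho}\Big\{\sum_\nu Q(H_\nu)\Big\}^{1-\rho}\le p^{b-|W|+o(1)}.$$

On the variables that determine these events, the true law has density $\Lambda_{A\cup W}/\Lambda_A$ relative to $Q$. By Lemma 4, under the true law its density relative to $Q'$ is $p^{\tau+o_P(1)}$, where

$$\tau=a(A\cup W)-a(A)-\|g\|_2^2=|W|-\Delta(V_1,V_2)+\delta(A).$$

For every $\gamma>0$, the probability in (10) is thus at most $o(1)+p^{\,b-|W|+\tau+\gamma}$. This proves (10).

**Step 3: only reachable sets influence a node.** There are finitely many pairs $(W_1,W_2)$. We may therefore work on an event of probability tending to one on which $H_\nu$ occurs only for pairs with $\Delta(V_1,V_2)-\delta(A)\le b$. On this event we claim that

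$$E(\nu,W)\text{ occurs for some }\nu\quad\Longrightarrow\quad A\cup W\text{ is }b\text{-reachable}. \tag{11}$$

We use induction on $|W|$. Lemma 1 covers $|W|=1$. For $|W|\ge2$, take the first node in order of evaluation for which $E(\nu,W)$ occurs. It is not an initial state, since those hold at most one column. It cannot have a single argument, since that argument would be an earlier example.

It therefore has two arguments. On subsets of $W$, these depend on sets $W_1$ and $W_2$ whose union is $W$. Both are proper subsets by the choice of $\nu$, and hence both are non-empty. Thus $H_\nu$ occurs. By induction $V_1$ and $V_2$ are reachable, and Lemma 1 gives

$$c(V_1,V_2)\le\Delta(V_1,V_2)-\delta(A)\le b.$$

This proves (11).

**Step 4: the output.** If $W\subseteq S\setminus A$ is non-empty and $A\cup W$ is reachable, then $\delta(A\cup W)>\delta(A)$ by the choice of $A$. Lemma 4 and the second bound in (9) give

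$$\Pr\{E(\mathrm{out},W)\}\le o(1)+p^{\,\delta(A)-\delta(A\cup W)+o(1)}\to0.$$

All other non-empty $W$ are excluded by (11). With probability tending to one, the output on the actual design therefore equals the output on $X(\emptyset)$.

Fix $v\notin A$. The output on $X(\emptyset)$ is independent of $J(v)$, so it has size $s$ and contains $J(v)$ with probability at most $s/L$. This tends to zero. ∎

## D Proof of Theorem 3

**Upper bound.** Use $\lceil\log p\rceil$ random colorings by the elements of $S$. With probability tending to one, some coloring gives $J(v)$ the color $v$ for every $v$. We call it good. Fix an optimal ordering and a small $\eta>0$.

At step $i$ put $\mathcal F=\{U_1,\dots,U_{i-1}\}$. Call a color preserving map $\phi:W\to\{1,\dots,p\}$ *plausible* if, for every $U\in\mathcal F$ with $U\subseteq W$ and $a_U>0$, the entry $z_{\phi(U)}$ has been read and exceeds $\sqrt{2(1-\eta)a_U\log p}$. Take $W\supseteq U_i$ minimizing $\delta_{\mathcal F}$, and read $z_{\phi(U_i)}$ for every plausible $\phi$.

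For a good coloring, the true map remains plausible throughout, with probability tending to one. The expected number of plausible maps that agree with $J$ exactly on $T$ is at most

$$p^{\delta_{\mathcal F}(W)-\delta_{\mathcal F}(T)+O(\eta)}\le p^{\kappa_0+O(\eta)}.$$

After the last step, the same count with $W=S$, together with (4), shows that $J$ is the only plausible map with probability tending to one.

Abandon a coloring if it needs more than $p^{(b+\kappa_0)/2}$ reads or does not end with a unique plausible map. For small $\eta$ the good coloring survives. Among the surviving sets $M$, return the one that maximizes $\sum_{e\subseteq M}z_e^2$. By a chi-squared tail bound and a union bound, every set of size $s$ with true part $J(T)$ has value at most $2\{a(T)+s-|T|+o_P(1)\}\log p$. The true set has value $2\{a(S)+o_P(1)\}\log p$, and so wins by (4).

**Lower bound.** Starting from the empty family, add a set $U$ to $\mathcal F$ whenever $D_{\mathcal F}(U)\le b$. Since $b<\kappa_0$, this stops at a proper subfamily, and $D_{\mathcal F}(U)>b$ for every remaining $U$. Draw $J$ from blocks as in Appendix C. Let $z'$ be $z$ with the means of the terms outside $\mathcal F$ removed.

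Write $\theta_U=\sqrt{2a_U\log p}$. The likelihood of positions $\phi$ given $z'$ is

$$\lambda(\phi)=\prod_{U\in\mathcal F}\exp(\theta_Uz'_{\phi(U)}-\theta_U^2/2).$$

Let $\lambda_W$ be the product of the factors with $U\subseteq W$ at $\phi=J$. Then $\lambda_W=p^{|W|-\delta_{\mathcal F}(W)+o_P(1)}$.

The sum of $\lambda(\phi)$ over maps that agree with $J$ *exactly* on $W$ has conditional mean at most $L^{s-|W|}\lambda_W$, given $J$ and $\lambda_W$. By Markov's inequality it is at most $p^{s-\delta_{\mathcal F}(W)+o_P(1)}$.

The sum over maps that agree with $J$ *at least* on $W$ is $L^{s-|W|}\lambda_W$ times a likelihood ratio. Its numerator is the law of $z'$ given $J|_W$, and its denominator retains only the means inside $W$. Under the numerator law, a likelihood ratio is below $u$ with probability at most $u$. This sum is therefore at least $p^{s-\delta_{\mathcal F}(W)-o_P(1)}$.

Taking the quotient, the posterior probability of the true value of $J(U)$ is at most $p^{-D_{\mathcal F}(U)+o_P(1)}$. For $U\notin\mathcal F$, any list of $p^b+2^s$ sets computed from $z'$ thus contains $J(U)$ with probability tending to zero.

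Run the algorithm on $z'$. List the entries it reads and, if its output has size $s$, all subsets of that output. With probability tending to one the list contains no $J(U)$ with $U\notin\mathcal F$. In that case the runs on $z$ and $z'$ coincide, and the output is not $J(S)$. ∎

## E Proof of Proposition 1

(a) The sequence $\delta_m$ is concave, with $\delta_0=0$ and $\delta_s<0$. Let $b$ be the claimed value, and take $A$ as in Lemma 1.

If $\delta(A)=0$, then merging two reachable sets of size $m$ with overlap $m-1$ costs at most $2\delta_m-\delta_{m-1}\le b$. By induction $S$ is reachable, which contradicts $\delta_s<0$. Hence $\delta(A)<0$. By concavity, adding an element to $A$ would lower $\delta$ further, and by Lemma 1 the enlarged set would be reachable. Thus $A=S$ and $\kappa\le b$.

For the converse we may assume $b>1$. By concavity the maximum is attained at some $m$ with $\delta_0\le\dots\le\delta_m$. Every derivation of $S$ contains a merge of sets of sizes $m_1,m_2\le m$ whose union has size greater than $m$. If their overlap has size $m_0$, then $m_2-m_0\ge m+1-m_1$. The first $m$ increments of $\delta$ are non-negative and non-increasing, so $\delta_{m_2}-\delta_{m_0}\ge\delta_m-\delta_{m_1-1}$. Therefore

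$$c\ge\Delta\ge\delta_m+(\delta_{m_1}-\delta_{m_1-1})\ge2\delta_m-\delta_{m-1}.$$

(b) Under the stated assumption, (5) counts the elements of $W$ that belong to no non-zero covered term. Following an optimal ordering of the terms and adding new predictors one at a time shows that $\kappa$ is at most the leap.

Now let $b\ge1$ be smaller than the leap. Add non-zero terms that introduce at most $b$ new predictors until none remains, and let $V\ne S$ be the union of the terms added. In any derivation of $S$, consider the first set that contains a non-zero term $U\not\subseteq V$. Since $|U\setminus V|>b$, this set arises from a merge. All non-zero terms covered by that merge lie in $V$, so its cost is at least $|U\setminus V|>b$. ∎
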